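# A Short Proof of the Posterior Truncation Bound for Channelized Reservoirs with Smooth Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we give a short proof of the main theorem of Mondal and Wei, which bounds the posterior error of Karhunen–Loève (K-L) truncation by the square roots of the eigenvalue tails. The setting is that of their analysis: unit mobility, linear transport, stationary Gaussian priors, smooth interfaces, and smooth saturation. We state the uniform bounds on the flow, which are implicit there, as a moment condition. The proof uses a reciprocity identity and an $L^1$ transport estimate, and the constant depends on neither the discretization nor the truncation level. The original treatment of the interfaces contains an invalid inequality. We replace it by showing that the smoothness assumption forces the saturation to be constant once an interface has two or more modes. For saturations that are only Lipschitz, we obtain a uniform bound with exponent $1/4$ on the interface tail.

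**Keywords:** Bayesian inverse problem; regularity of posterior; Karhunen–Loève expansion; random interface; reciprocity

## 1. Introduction

The permeability of a channelized reservoir varies gradually inside each facies and jumps from one facies to the next. Both the values and the interfaces are uncertain, and a Bayesian model describes them by K-L expansions with many terms. Sampling is practical only after most terms are discarded, so one needs to know how much this changes the posterior. General stability results reduce the question to an estimate for the forward map [1,2]. Such estimates are known for pressure data with continuous log-Gaussian permeability [3], and continuity of the forward map is known for layer and channel geometries [4]. Mondal and Wei [5] considered transport data and random interfaces. Their Theorem 2 bounds the posterior error by the square roots of the eigenvalue tails, with constants independent of the discretization. We know of no other proof of it.

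The argument in [5] estimates, in turn, the time of flight, the saturation, the water production, and the likelihood. It then evaluates log-normal integrals, invokes uniform bounds on the eigenfunctions, and treats the two truncations separately. Its interface step bounds the squared $L^2$ change in permeability by the integral of the squared displacement. This inequality fails: moving a horizontal interface between permeabilities $1$ and $2$ by a distance $h$ gives $h$ for the first quantity and $h^2$ for the second.

In this article, we compare the full and truncated flows once, in terms of the relative difference of their permeabilities. This difference is at most $1$ and at most the difference of the logarithms, so both truncations are handled together. Times of flight, log-normal integrals, and uniform eigenfunction bounds are not needed. The comparison rests on Alessandrini's identity [6], and the resulting velocity estimate is a variant of the perturbation bound of Bonito, DeVore, and Nochetto [7]. The $L^1$ transport estimate is standard. The passage to the posterior follows [1,2], including the use of Jensen's inequality in [2].

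The comparison gives exponent $1/2$ for the facies and $1/4$ for the interfaces. The remaining gain comes from the assumption in [5] that the saturation is smooth. We show that, for smooth stationary interfaces with two or more modes, this assumption forces the saturation to equal $1$, and the term with exponent $1/4$ then vanishes. This proves the stated bound, and it also shows that its interface part has a narrow scope. Apart from textbook facts, we use only the classical regularity of the pressure at a smooth interface [8,9], and only qualitatively.

Section 2 describes the model and the prior. Section 3 contains the error bounds and their proofs, and Section 4 discusses their limitations. The assumptions and two lemmas on the flow are in Appendix A.

## 2. Flow Model, Inverse Problem, and Parameterization

### 2.1. Flow Model

We use the model for which the estimates of [5, Appendix A] are made. On $\Omega=(0,1)^2$, the pressure $p$, velocity $v$, and water saturation $S$ satisfy

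$$v=-k\nabla p,\qquad \nabla\cdot v=0,\qquad S_t+v\cdot\nabla S=0,\qquad 0<t<T.$$

The inlet is $\{x_1=0\}$ and the outlet is $\{x_1=1\}$. The observed quantity is the water production

$$F(k;t)=\int_0^t\int_{x_1=1}v_1S\,dx_2\,dt'.$$

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$.

### 2.2. The Inverse Problem

The permeability $k$ depends on a parameter $(\theta,\alpha)$ with prior $\pi_0$, and $E$ denotes prior expectation. Given $F_{obs}\in L^2(0,T)$, the posterior is $\pi=G\pi_0/Z$, where

$$G=\exp\big(-\|F_{obs}-F(k;\cdot)\|_{L^2(0,T)}^2/\sigma_f^2\big),\qquad Z=EG.$$

### 2.3. Parameterization of Interfaces and Facies

There are $\tilde s$ interfaces and $s$ facies. Their pseudo-velocities and log-permeabilities are

$$w_i=\sum_{j=1}^{\tilde N_i}\sqrt{\lambda^{(\alpha)}_{ij}}\,\alpha_{ij}\phi_{ij}\quad(i\le\tilde s),\qquad Y_i=\sum_{j=1}^{N_i}\sqrt{\lambda^{(\theta)}_{ij}}\,\theta_{ij}\psi_{ij}\quad(i\le s).$$

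The eigenvalues are positive. For each $i$, the $\phi_{ij}$ are orthonormal on a bounded interval $\Omega'$ and the $\psi_{ij}$ are orthonormal on $\Omega$. Each of these functions is bounded.

Interface $i$ moves along fixed streamlines from a smooth initial position. We describe this by smooth coordinates $(z_i,r_i)$ on $\Omega$, with $dx\le J\,dz_i\,dr_i$. Here $z_i\in\Omega'$ labels the streamline, and $r_i$ is the signed arc length from the initial interface. After unit pseudo-time the interface is $\{r_i=w_i(z_i)\}$. For vertical streamlines and an initial graph $\gamma_i$, we have $z_i=x_1$, $r_i=x_2-\gamma_i(x_1)$, and $J=1$.

A fixed rule assigns a facies to each pattern of signs of the functions $r_i-w_i(z_i)$. No interface is redundant: for each $i$, some two patterns that differ only in entry $i$ receive different facies. On facies $a$ we set $k=e^{Y_a}$.

## 3. Posterior Error Due to Truncation

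Let $\tilde Y_i$ and $\tilde w_i$ retain the first $M_i\ge1$ and $\tilde M_i\ge 1$ terms. They define a permeability $\tilde k$, and we mark its flow, likelihood, and posterior with tildes. Put

$$\varepsilon_\theta=\max_{i\le s}\Big\{\sum_{j=M_i+1}^{N_i}\lambda^{(\theta)}_{ij}\Big\}^{1/2},\qquad \varepsilon_\alpha=\max_{i\le\tilde s}\Big\{\sum_{j=\tilde M_i+1}^{\tilde N_i}\lambda^{(\alpha)}_{ij}\Big\}^{1/2}.$$

Let $\chi=0$ if the initial saturation $S_0$ is identically $1$, and let $\chi=1$ otherwise. Constants $C$ depend only on $s,\tilde s,J,|\Omega'|,T,\sigma_f,F_{obs}$, and the moment bound $K$ of Appendix A. In particular, they are independent of $N_i,\tilde N_i,M_i,\tilde M_i$.

We begin with a bound that needs neither stationarity nor a continuously differentiable saturation. For a single facies, where $\varepsilon_\alpha=0$, it gives Theorem 1 of [5].

**Theorem 1.** *Under assumptions (i), (iv), and (v) of Appendix A, every $f\in L^2(\pi_0)$ satisfies*

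$$|E_\pi f-E_{\tilde\pi}f|\le C\|f\|_{L^2(\pi_0)}\big(\varepsilon_\theta+\varepsilon_\alpha+\chi\,\varepsilon_\alpha^{1/2}\big).\tag{1}$$

**Proof.** Set $X=\sum_i\|Y_i-\tilde Y_i\|_2$ and $W=\sum_i\|w_i-\tilde w_i\|_{L^2(\Omega')}$. For standard Gaussians $\xi_j$, we have $E(\sum\lambda_j\xi_j^2)^2\le3(\sum\lambda_j)^2$. Orthonormality therefore gives

$$\|X\|_{L^4(\pi_0)}\le C\varepsilon_\theta,\qquad \|W\|_{L^4(\pi_0)}\le C\varepsilon_\alpha.\tag{2}$$

Let $A$ be the set of points whose facies is changed by truncation. At such a point, some $r_i$ lies between $w_i(z_i)$ and $\tilde w_i(z_i)$. Hence $|A|\le J\sum_i\|w_i-\tilde w_i\|_{L^1(\Omega')}\le CW$. Moreover,

$$d:=\frac{|k-\tilde k|}{\max(k,\tilde k)}=1-e^{-|\log k-\log\tilde k|}\le\sum_i|Y_i-\tilde Y_i|+I_A.$$

Thus $\|d\|_1\le X+CW$ and $\|d\|_2\le X+CW^{1/2}$. The function $u\mapsto e^{-u^2/\sigma_f^2}$ is Lipschitz, so Lemma A1 gives

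$$|G-\tilde G|\le CB^3\big(X+W+\chi W^{1/2}\big),$$

where $EB^{12}\le 2K$. By Hölder's inequality and (2),

$$\|G-\tilde G\|_{L^2(\pi_0)}\le C\big(\varepsilon_\theta+\varepsilon_\alpha+\chi\varepsilon_\alpha^{1/2}\big).\tag{3}$$

Lemma A1 also gives $|F|\le2TB^2$. By Jensen's inequality, $Z\ge\exp(E\log G)\ge1/C$, and likewise $\tilde Z\ge 1/C$. Finally,

$$E_\pi f-E_{\tilde\pi}f=\frac{E[f(G-\tilde G)]}{Z}+\frac{E[f\tilde G]\,E[\tilde G-G]}{Z\tilde Z}.$$

Since $0\le\tilde G\le1$, the Cauchy–Schwarz inequality and (3) yield (1). $\square$

The main theorem of [5] now follows.

**Theorem 2.** *Under assumptions (i)–(v) of Appendix A, every $f\in L^2(\pi_0)$ satisfies*

$$|E_\pi f-E_{\tilde\pi}f|\le C_1\max_{i\le s}\Big\{\sum_{j=M_i+1}^{N_i}\lambda^{(\theta)}_{ij}\Big\}^{1/2}+C_2\max_{i\le\tilde s}\Big\{\sum_{j=\tilde M_i+1}^{\tilde N_i}\lambda^{(\alpha)}_{ij}\Big\}^{1/2},\tag{4}$$

*where $C_1=C_2=C\|f\|_{L^2(\pi_0)}$ and $C$ is independent of $N_i,\tilde N_i,M_i,\tilde M_i$.*

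**Proof.** If $\varepsilon_\alpha>0$, then $\tilde N_i>\tilde M_i\ge1$ for some $i$, and Lemma A2 gives $\chi=0$. So the last term of (1) always vanishes. $\square$

The statement in [5] asks only for independence of $N_i$ and $\tilde N_i$. For fixed eigenvalue sequences, that much follows from Theorem 1 alone, because $\varepsilon_\alpha^{1/2}\le\lambda_*^{-1/4}\varepsilon_\alpha$ with $\lambda_*=\min_i\lambda^{(\alpha)}_{i,\tilde M_i+1}$. Lemma A2 is needed to make $C_2$ independent of $\tilde M_i$ as well. Theorem 1 uses the geometry only through $|A|\le CW$, so it also covers vertical streamlines with merely continuous initial graphs.

## 4. Conclusions

In this article, the truncation bound of [5] was proved under its assumptions, with the bounds on the flow made explicit as a moment condition. One deterministic comparison and a Gaussian fourth moment supply all the quantitative estimates.

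The limitations lie in those assumptions. By Lemma A2, whenever the interface term of (4) is nonzero, the reservoir contains only water and the data measure only the total flow rate. The bound on $\nabla p$ is assumed here, as in [5]. Corner singularities are to be expected where an interface meets the boundary obliquely, and we do not claim that this bound can be met in that case. For nonconstant Lipschitz saturations, our uniform bound has exponent $1/4$ on the interface tail. We have not proved exponent $1/2$ in that wider class, and we have not treated saturation-dependent mobility.

## Appendix A

**Assumptions.**

(i) We have $p=S=1$ on the inlet, $p=0$ on the outlet, and no flow through the other two sides. The initial saturation $S_0$ is given and does not depend on $k$.

(ii) The saturation is smooth in space. We use only that, almost surely, $S(\cdot,t)\in C^1(\Omega)$ for $0\le t\le T$.

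(iii) The fields $Y_i$ and $w_i$ are stationary.

(iv) The prior $\pi_0$ is standard Gaussian.

(v) The quantity

$$B(k)=1+\|k\|_1+\|\nabla p\|_\infty+\|v\|_\infty+\|\nabla S\|_{L^\infty(\Omega\times(0,T))}$$

satisfies $EB(k)^{12}\le K$ and $EB(\tilde k)^{12}\le K$, with $K$ independent of the dimensions.

Assumptions (i)–(iv) are those of [5, Theorem 2], with the initial condition made explicit. That paper also takes $k$, $\nabla p$, and $v$ bounded. It absorbs the size and smoothness of the flow into constants that depend on neither the realization nor the dimension. Assumption (v) is our precise form of this convention, with moments in place of deterministic bounds. It implies that $S$ is Lipschitz in $(x,t)$.

We first compare two flows.

**Lemma A1.** *Assume (i). Let $B=\max(B(k),B(\tilde k))<\infty$ and $d=|k-\tilde k|/\max(k,\tilde k)$. For $t\le T$, we have $|F(k;t)|\le2TB^2$ and*

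$$|F(k;t)-F(\tilde k;t)|\le TB^2\|d\|_1+2\chi TB^3\|d\|_2.$$

**Proof.** Let $Q$ be the total inflow. If $g\in H^1(\Omega)$ equals $1$ on the inlet, the divergence theorem gives $\int_{x_1=1}v_1g=Q+\int_\Omega v\cdot\nabla g$. Taking $g=S$, $p$, and $\tilde p$, we obtain

$$F(k;t)=tQ-\int_\Omega\big(S(\cdot,t)-S_0\big),\qquad Q=\int_\Omega k|\nabla p|^2=\int_\Omega k\nabla p\cdot\nabla\tilde p.\tag{A1}$$

The same formulas hold with the two flows exchanged. Since $Q\le B^2$ and $|S_t|\le B^2$, we get $|F|\le2TB^2$.

*Velocity.* Put $D=\sqrt k\,\nabla p-\sqrt{\tilde k}\,\nabla\tilde p$. By (A1),

$$Q-\tilde Q=\int_\Omega(k-\tilde k)\nabla p\cdot\nabla\tilde p,\qquad \int_\Omega|D|^2=\int_\Omega\big(\sqrt k-\sqrt{\tilde k}\big)^2\nabla p\cdot\nabla\tilde p.$$

At a point where $k\ge\tilde k$, we have $k-\tilde k=kd$ and $\sqrt k-\sqrt{\tilde k}\le\sqrt k\,d$. As $k|\nabla p|=|v|\le B$, the two integrands on the right are bounded in absolute value by $B^2d$ and $B^2d^2$. At the same point,

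$$|v-\tilde v|=\Big|\sqrt{\tilde k}\,D+\big(\sqrt k-\sqrt{\tilde k}\big)\sqrt k\,\nabla p\Big|\le\sqrt{\min(k,\tilde k)}\,|D|+Bd.$$

By symmetry, these three bounds also hold where $k<\tilde k$. Integration gives

$$|Q-\tilde Q|\le B^2\|d\|_1,\qquad \|v-\tilde v\|_1\le\|k\|_1^{1/2}\|D\|_2+B\|d\|_1\le2B^2\|d\|_2.\tag{A2}$$

*Saturation.* The Lipschitz function $e=|S-\tilde S|$ vanishes on the inlet and at $t=0$. Almost everywhere,

$$e_t+v\cdot\nabla e\le|v-\tilde v|\,|\nabla\tilde S|.$$

No fluid enters through the outlet, so $\int_\Omega v\cdot\nabla e\ge0$. To verify this, note that $p>0$ in $\Omega$ by the maximum principle. Testing $\nabla\cdot v=0$ with $e\min(p/\delta,1)$ gives

$$\int_\Omega\min(p/\delta,1)\,v\cdot\nabla e=\delta^{-1}\int_{p<\delta}e\,k|\nabla p|^2\ge0,$$

and we let $\delta\to0$. Consequently,

$$\|S(\cdot,t)-\tilde S(\cdot,t)\|_1\le T\,\|\nabla\tilde S\|_{L^\infty}\|v-\tilde v\|_1.\tag{A3}$$

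If $S_0\equiv1$, then (A3) with the constant solution $1$ in place of $\tilde S$ shows that $S\equiv1$, and likewise $\tilde S\equiv1$. In all cases, therefore, $\|\nabla\tilde S\|_{L^\infty}\le\chi B$. Combining (A1)–(A3) proves the lemma. $\square$

Next, we examine the smoothness assumption. We use the following classical fact about transmission problems; see [8,9]. Suppose that a smooth curve divides a disc in two, and that $k$ is positive and smooth up to the curve on each side. Then, inside the disc, every $H^1$ solution of $\nabla\cdot(k\nabla p)=0$ is $C^1$ up to the curve from each side.

**Lemma A2.** *Assume (i)–(v). If $\tilde N_i\ge2$ for some $i$, then $S_0\equiv1$.*

**Proof.** *Consequences of stationarity.* The eigenfunctions are smooth. Indeed, write one of the covariances as $R(x-y)=\sum_l\lambda_l\psi_l(x)\psi_l(y)$. By linear independence, there is $g\in C_c^\infty$ with $\lambda_l\int g\psi_l=\delta_{jl}$, and then $\psi_j=R*g$.

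Each field has constant positive variance, so $E[w_iw_i']=0$. The variance of $w_i'$ is also constant. It is positive, because two orthonormal functions cannot both be constant. Hence, at any $z$, the pair $(w_i(z),w_i'(z))$ takes every value in $\mathbb R^2$ as $\alpha$ varies. The value of each other $w_l$ at a given point can be prescribed independently.

*Choice of an arc.* Suppose that $\nabla S_0(x_0)\ne0$ at some $x_0\in\Omega$. By the preceding paragraph, we can choose $\alpha$ so that interface $i$ contains a short compact arc $\Gamma\subset\Omega$ through $x_0$ with the following properties. It avoids the other interfaces, it separates two different facies $a$ and $b$, and its unit tangent $\tau$ satisfies

$$\partial_\tau S_0\ne0,\qquad\partial_\tau x_1\ne0\qquad\text{on }\Gamma.\tag{A4}$$

These properties persist for the displaced arc under small changes of $\alpha$. By Fubini's theorem, we may thus fix $\alpha$ so that (ii) holds and $B(k)<\infty$ for almost every $\theta$. Since $Y_a(x)-Y_b(x)$ has positive variance at each $x$, for almost every $\theta$ we also have $Y_a\ne Y_b$ almost everywhere on $\Gamma$. Fix a $\theta$ with all these properties.

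*The pressure is constant on the arc.* Put $U_t=\int_0^tS\,dt'$. The transport equation gives

$$v\cdot\nabla U_t=S_0-S(\cdot,t).$$

The right side is continuous in $x$, and so is $\nabla U_t$, by (ii) and dominated convergence. Across $\Gamma$, both $\partial_\tau p$ and the normal component of $v$ are continuous. Taking the jump of the last equation gives

$$(e^{Y_a}-e^{Y_b})\,\partial_\tau p\;\partial_\tau U_t=0\qquad\text{on }\Gamma.$$

If $\partial_\tau p\neq0$ on a subarc, then every $U_t$ is constant there. So is $S_0=\lim_{t\to0}U_t/t$, contrary to (A4). Hence $p$ is constant on $\Gamma$.

*Conclusion.* Let $\theta\to0$ through such values, so that $k\to1$ uniformly. With $p_0=1-x_1$, the identity

$$\int_\Omega k|\nabla(p-p_0)|^2=\int_\Omega(1-k)\nabla p_0\cdot\nabla(p-p_0)$$

shows that $p\to p_0$ in $H^1(\Omega)$. By the trace theorem, $p_0$ is constant on $\Gamma$, which contradicts (A4). Therefore $\nabla S_0\equiv0$, and the inlet condition gives $S_0\equiv1$. $\square$
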